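# Minimax Rates for Abrupt Changes in Pairwise Comparison Data on Every Graph and at Every Dynamic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bradley-Terry-Luce (BTL) model, a ranking is encoded by scores that determine the odds of each pairwise comparison. We study the localization of change points when comparisons arrive one at a time and the scores are piecewise constant. Li, Wang and Rinaldo (2022) gave a signal-to-noise condition and a localization rate for this problem, and conjectured that both are optimal. We improve both by polynomial factors on every connected comparison graph, which refutes the conjectures. We then identify the correct rates, which are set by the operator and Frobenius norms of the inverse Fisher information. With $n$ items and a minimal jump size at most of order $\log^{-3/2}n$, a polynomial-time estimator matches our lower bounds up to universal constants, on every graph and at every dynamic range. For minimal jump sizes up to one, the signal-to-noise threshold is determined within a factor $\log^3 n$.

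## 1 Introduction

Rankings of teams, products and algorithms are often built from comparisons of two items at a time. The BTL model (Bradley and Terry, 1952; Luce, 1959) gives each of $n$ items a score $\theta_i$ and lets $i$ beat $j$ with probability $\psi(\theta_i-\theta_j)$, where $\psi(a)=1/(1+e^{-a})$. Over a long period the scores may jump, and one would like to know when.

Li, Wang and Rinaldo (2022) formulated this problem for $T$ comparisons drawn from the edge set $E$ of a connected graph. The scores are bounded by $B$ and change $K$ times. The changes are at least $\Delta$ apart and have Euclidean size at least $\kappa$. Write $p_{lb}=1/(1+e^{2B})$, and let $d_{\max}$ and $\lambda_2$ be the maximal degree and algebraic connectivity of the graph. Their theorems assume, for a diverging sequence $\mathcal B_T$, that

$$\Delta\kappa^2\ge \mathcal B_T\,p_{lb}^{-4}K\,\frac{|E|nd_{\max}}{\lambda_2^2}\log(Tn).\tag{1}$$

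After local refinement, their estimator has error at most of order

$$p_{lb}^{-2}\,\frac{|E|nd_{\max}}{\kappa^2\lambda_2^2}\log(Tn).\tag{2}$$

They conjectured that (1) is optimal and that (2) is minimax up to a logarithm.

**Contributions**

- **Minimax rates on every graph.** Let $\Lambda$ and $F$ be the largest operator and Frobenius norms of the inverse Fisher information over the parameter set. For small $\kappa$, the signal-to-noise threshold and the localization error are
$$\Delta\kappa^2\asymp F\sqrt{\log(T/\Delta)}+\Lambda\log(T/\Delta)\qquad\text{and}\qquad\Big(\frac{\Lambda}{\kappa^2}+\frac{F^2}{\Delta\kappa^4}\Big)\log K$$
(Theorems 1 and 2). The estimator needs no knowledge of $B$, $K$, $\Delta$ or $\kappa$.

- **The exact effect of the dynamic range.** On the complete graph, the factor $p_{lb}^{-4}Kn^2$ in (1) becomes $p_{lb}^{-1/4}n^{3/2}+p_{lb}^{-1}n$, and both terms are necessary (Proposition 1).

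- **An improvement at all jump sizes.** A simpler version of the estimator works under a weaker condition than (1). Whenever (1) holds, it improves (2) by a factor of order $nd_{\max}/\lambda_2\ge n/2$ (Theorem 3).

**Related work**

To our knowledge, (1) and (2) have remained the best finite-sample guarantees for this problem. Han and Lee (2024) add covariates and prove consistency without rates. For BTL two-sample testing on the complete graph, Rastogi et al. (2020) give lower and upper bounds that correspond to $n^{3/2}$ and $n^2$ at bounded $B$.

Our rates have precedents for changes in a mean. Verzelen et al. (2023) give optimal univariate localization rates. Liu et al. (2021) and Pilliat et al. (2023) give high-dimensional detection thresholds, and we borrow the bottom-up aggregation of tests from the latter. A Frobenius norm also governs the mean test of Chen and Qin (2010). Projection onto a direction learned from a separate sample goes back at least to Wang and Samworth (2018).

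For static BTL estimation, Hendrickx et al. (2020) express the asymptotic risk through the inverse Fisher information, and Chen (2023) bounds errors by effective resistances. Yang and Ma (2026) prove entrywise bounds by a level-set argument, which Lemma 1 adapts to Fisher weights. Our pilot estimator is an online form of Rank Centrality (Negahban et al., 2017), with iterate averaging as in Polyak and Juditsky (1992). Olesker-Taylor and Zanetti (2024) analyze time averages of the related Elo ratings.

## 2 Model and assumptions

Let $([n],E)$ be a known connected graph with $n\ge2$. For an edge $e=(i,j)$ put $x_e=\mathbf e_i-\mathbf e_j$. Under $P_\theta$, an observation $O=(x_e,y)$ consists of a uniformly random edge and an outcome $y\sim\mathrm{Bernoulli}(\psi(x_e^\top\theta))$. We observe independent $O_t\sim P_{\theta^*(t)}$, $t\in[T]$, with $\theta^*(t)$ in

$$\Theta_B=\{\theta\in\mathbb R^n:\mathbf 1^\top\theta=0,\ \|\theta\|_\infty\le B\}.$$

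The change points $\eta_1<\dots<\eta_K$ are the times $t$ with $\theta^*(t)\ne\theta^*(t-1)$. With $\eta_0=1$ and $\eta_{K+1}=T+1$, we assume that all spacings $\eta_k-\eta_{k-1}$ are at least $\Delta$ and that all jumps $\|\theta^*(\eta_k)-\theta^*(\eta_k-1)\|$ are at least $\kappa$. Individual jumps may be much larger than $\kappa$. The loss is $\mathrm{err}=\max_k|\hat\eta_k-\eta_k|$ if the number of change points is estimated correctly, and $\mathrm{err}=\infty$ otherwise.

We write $\|\cdot\|$ for the Euclidean and operator norms, $H^+$ for the pseudoinverse, and $H^{+/2}$ for its square root. The letters $c,C$ denote universal positive constants. Define

$$H_\theta=\frac1{|E|}\sum_{e\in E}\psi'(x_e^\top\theta)x_ex_e^\top,\qquad \Lambda=\max_{\theta\in\Theta_B}\|H_\theta^+\|,\qquad F=\max_{\theta\in\Theta_B}\|H_\theta^+\|_F,$$

$$r(N)=\frac{\Lambda}{\kappa^2}+\frac{F^2}{N\kappa^4}.\tag{3}$$

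Since $p_{lb}/2\le\psi'(x_e^\top\theta)\le1/4$, we have $2\le\Lambda\le 2p_{lb}^{-1}|E|/\lambda_2$. Also $\Lambda\le F\le\sqrt n\,\Lambda$.

Let $s(a,a')=\int_0^1\psi'(a+u(a'-a))\,du$ be the secant slope of $\psi$. The functions $\log\psi$, $\log(1-\psi)$ and $\log\psi'$ are 1-Lipschitz. Hence moving both arguments of $s$ by at most $\epsilon$ changes $\log s$ by at most $\epsilon$, and

$$s(a,a')\ge\frac{\max\{\psi'(a),\psi'(a')\}}{1+|a-a'|}.\tag{4}$$

## 3 Main results

The estimator learns a function $g$ that has negative mean before a change and positive mean after it. It then uses $g$ both to test for the change and to locate it.

**Algorithm 1 (Pilot log-odds).** *Input:* $N$ observations and a level $\ell\ge1$.

1. Compute the unconstrained maximum likelihood estimator $\hat\theta$ from the first $\lceil N/2\rceil$ observations.
2. Let $J$ be the least odd integer with $J\ge8(\ell+2\log n)$, and let $m=\lfloor N/(6J)\rfloor$. Form $J$ disjoint runs of $3m$ further observations.
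3. In each run, start from ratings $W_0=\mathbf 1$. When $i$ beats $j$, move the fraction $\psi(\hat\theta_j-\hat\theta_i)/16$ of the rating of $j$ to $i$. Let $\bar W$ be the average of $W_{2m+1},\dots,W_{3m}$.

*Output:* for each $e=(i,j)$, the median $\tilde a_e$ over the runs of $\hat\theta_i-\hat\theta_j+\log(\bar W_i/\bar W_j)$.

**Algorithm 2 (Learned contrast).** *Input:* a left and a right sample, each in three parts of size $N$, and a level $\ell\ge1$.

1. Apply Algorithm 1 to the two first parts, obtaining $\tilde a$ on the left and $\tilde a'$ on the right. Put $\tilde s_e=s(\tilde a_e,\tilde a_e')$, $E_0=\{e:|\tilde a_e'-\tilde a_e|\le1\}$, $E_1=E\setminus E_0$, and
$$\tilde H=\frac1{|E|}\sum_{e\in E_0}\tilde s_ex_ex_e^\top,\qquad w=\frac1{|E|}\sum_{e\in E_1}|\psi(\tilde a_e')-\psi(\tilde a_e)|.$$
Define a feature in $\mathbb R^{n+1}$ by
$$Z(x_e,y)=\frac{y-\psi(\tilde a_e)}2\times\begin{cases}(\tilde H^{+/2}x_e,\ 0),&e\in E_0,\\ (0,\ w^{-1/2}\operatorname{sign}(\tilde a'_e-\tilde a_e)),&e\in E_1.\end{cases}$$
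With $R_e=x_e^\top\tilde H^+x_e$ and $z_e=(\tilde s_e/|E|)^{1/2}\tilde H^{+/2}x_e$, let
$$A=\tilde H^++\sum_{e\in E_0}R_ez_ez_e^\top,\tag{5}$$
extended by zero to $\mathbb R^{n+1}$.
2. Form $M=\lceil8\ell\rceil$ blocks of size $\lfloor N/M\rfloor$ in each second part. Let $U_j$ be the mean of $Z$ in the $j$th right block minus its mean in the $j$th left block. Let $\Pi$ be the orthogonal projection onto the span of $AU_1,\dots,AU_M,\mathbf e_{n+1}$.
3. From the third parts, estimate the left and right means of $\Pi Z$ by $\hat m$ and $\hat m'$, using the estimator in Lemma 5.

*Output:* $g=\frac1{24}\operatorname{clip}_{[-5,5]}(g_0)$, where $g_0=\langle\hat m'-\hat m,\ \Pi Z-(\hat m+\hat m')/2\rangle$. If any step is undefined, output $g=0$.

**Algorithm 3 (Detection and local refinement).** *Input:* the data and $\alpha\in(0,1/2]$.

1. For $N=1,2,4,\dots$ put $h=8N$ and $\ell_h=2\log(8T/(\alpha h))$. For each interval $(u,u+3h]\subset(0,T]$ with $u$ a multiple of $h$, take the $4N$ odd times in its first third and the $4N$ odd times in its last third. Learn $g$ at level $\ell_h$ from $3N$ observations on each side. Pair the remaining ones as $(O_i,O_i')$, and flag the interval if
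$$\prod_{i=1}^N2\psi\big(g(O'_i)-g(O_i)\big)\ge e^{\ell_h}.\tag{6}$$
2. Go through the flagged intervals by increasing length, keeping each one that is disjoint from those already kept. Call the kept intervals $I_1,\dots,I_{\hat K}$ in time order. Their complement consists of $\hat K+1$ gaps.
3. For each $k$, learn $g_k$ from the even times in the two gaps adjacent to $I_k$, with the largest possible $N$ and level $\ell'=\log(20\hat K/\alpha)$.

*Output:* $\hat\eta_k\in\arg\min_{u\in I_k}\sum_{t\in I_k,\ t<u,\ t\text{ even}}g_k(O_t)$ for $k\in[\hat K]$.

All steps take polynomial time. The test (6) is a betting test of symmetry, of the kind used by Shekhar and Ramdas (2024).

**Assumption 1 (Signal-to-noise ratio).** We have $\kappa\le1$. With $\ell_*=\log(T/(\alpha\Delta))$ and a sufficiently large universal constant $C_0$,

$$\Delta\kappa^2\ge C_0\big(F\sqrt{\ell_*}+\Lambda\ell_*\big),\tag{7}$$

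$$\Delta\ge C_0\,\Lambda\,(\ell_*+\log n)\log^2n.\tag{8}$$

**Remark 1 (On the second condition).** Up to the constant, (8) follows from (7) if $\kappa^2\le\log^{-3}n$, and also if $F\ge\Lambda\sqrt{\ell_*}\log^3n$. In every case it strengthens (7) by at most a factor of order $\log^3n$.

**Theorem 1.** *If $K\ge1$ and Assumption 1 holds, then with probability at least $1-\alpha$, Algorithm 3 satisfies*

$$\hat K=K,\qquad\max_{k\in[K]}|\hat\eta_k-\eta_k|\le C\Big(\frac\Lambda{\kappa^2}+\frac{F^2}{\Delta\kappa^4}\Big)\log\frac K\alpha.\tag{9}$$

*If $K=0$, then $\hat K=0$ with probability at least $1-\alpha$.*

**Remark 2 (On the matrix $A$).** A jump $\delta$ moves the mean of $yx_e$ by $H\delta$, where $H$ is a Laplacian with unknown secant weights. Knowing these weights within a constant factor does not suffice to recover $\|\delta\|$, because spectral equivalence of matrices is not preserved by squaring. The second term in (5) makes the inversion stable when the weight errors are controlled by effective resistances. It increases each of the two norms of $\tilde H^+$ by a factor of at most three (Lemma 3). Algorithm 1 delivers this accuracy even if most edges are never observed.

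The next result shows that (7) and (9) cannot be improved at fixed $\alpha<1/13$.

**Theorem 2.** *There are universal $c_1,c_2>0$ with the following property. Let $K\ge2$ and $\Delta$ be integers with $T\ge5K\Delta$, and let $\kappa\le\min\{1,B\}$. Take suprema over all sequences in $\Theta_B$ with at most $K$ change points, spacings at least $\Delta$ and jumps at least $\kappa$. For every connected graph and every estimator:*

1. *If $\Delta\le c_1r(\Delta)\log(T/\Delta)$, then $\sup\mathbb P(\mathrm{err}\ge\Delta/2)\ge1/2$.*
2. *Otherwise, $\sup\mathbb P(\mathrm{err}\ge\lfloor c_2r(\Delta)\log K\rfloor)\ge1/13$.*

By (3), the first case applies whenever $\Delta\kappa^2\le c\{F\sqrt{\log(T/\Delta)}+\Lambda\log(T/\Delta)\}$.

To cover all jump sizes without (8), define the *plain version* of Algorithm 3 by setting $\tilde a=\tilde a'=0$ and $A=I_n$ in Algorithm 2.

**Theorem 3.** *Let $K\ge1$ and $\Lambda_0=p_{lb}^{-2}|E|/\lambda_2$. For any $\kappa>0$, if $\Delta\kappa^2\ge C_0\Lambda_0(\sqrt{n\ell_*}+\ell_*)$, then with probability at least $1-\alpha$ the plain version satisfies*

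$$\mathrm{err}\le C\Big(\frac{\Lambda_0}{\kappa^2}+\frac{n\Lambda_0^2}{\Delta\kappa^4}\Big)\log\frac K\alpha.$$

**Remark 3 (On the conjectures).** Take $\alpha=(Tn)^{-2}$. Since $\lambda_2\le2d_{\max}$, condition (1) with $\mathcal B_T\ge C$ implies the hypothesis of Theorem 3, and also $\Delta\kappa^2\ge n\Lambda_0$. The error is then at most $C\Lambda_0\kappa^{-2}\log(Tn)$. Up to a constant, this is (2) divided by $nd_{\max}/\lambda_2$. The hypothesis is itself weaker than (1) by a factor that grows polynomially in $n$. So neither conjecture holds.

## 4 Examples

For bounded $B$ we have $\Lambda\asymp|E|/\lambda_2$ and $F\asymp|E|(\sum_{j\ge2}\lambda_j^{-2})^{1/2}$, where the $\lambda_j$ are the Laplacian eigenvalues of the graph. This gives the following orders.

| Graph | Graph factor in (1) and (2) | $F$ | $\Lambda$ |
|---|---|---|---|
| Complete | $n^2$ | $n^{3/2}$ | $n$ |
| Star | $n^3$ | $n^{3/2}$ | $n$ |
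| Square grid | $n^4$ | $n^2$ | $n^2$ |
| Path | $n^6$ | $n^3$ | $n^3$ |

The dynamic range affects the two norms differently.

**Proposition 1.** *On the complete graph with $n$ even, uniformly in $B>0$,*

$$\Lambda\asymp p_{lb}^{-1}n,\qquad F\asymp p_{lb}^{-1/4}n^{3/2}+p_{lb}^{-1}n.$$

Condition (7) alone is not sufficient at all jump sizes.

**Proposition 2.** *For $B=1$ there is a sequence of graphs and parameters with $T=3\Delta$, $\kappa\to\infty$ and $\Delta\kappa^2/F\to\infty$, along which the minimax sum of errors for testing $K=0$ against $K=2$ tends to one.*

## 5 Conclusions

For small minimal jump sizes, two norms of the inverse Fisher information determine the difficulty of localizing changes in BTL data. Two questions remain open. The first is whether (8) can be dropped for all $\kappa\le1$. The second is the exact rate for large $\kappa$, where Theorem 3 gives an upper bound and Proposition 2 shows that the same formula can fail. The constants in the algorithms were chosen to simplify the proofs, and we make no claim about numerical performance.

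## A Appendix: Proof

Section A.1 derives the theorems from the propositions in Section A.2 and the lemmas in Section A.3.

### A.1 Proof of main theorems

For the plain version, $r(N)$ denotes (3) with $(\Lambda,F)$ replaced by $(\Lambda_0,\sqrt n\Lambda_0)$. In both versions $r(N)\ge1/4$. For the plain version this follows from $\kappa^2\le4B^2n$, $p_{lb}^{-1}\ge2B$ and $|E|/\lambda_2\ge n/4$.

**Proof of Theorems 1 and 3.**

*False alarms.* Consider an interval with no change point. Given $g$, the differences $D_i=g(O_i')-g(O_i)$ are independent and symmetric, so $\mathbb E\,2\psi(D_i)=1$. By Markov's inequality, (6) has probability at most $e^{-\ell_h}$. Summing over intervals gives at most $\sum_h(T/h)e^{-\ell_h}\le\alpha/64$. This settles the case $K=0$.

*Detection.* Let $K\ge1$. The signal-to-noise condition gives $\Delta\ge(C_0/2)\ell_*r(\Delta)$. For $N\ge\Delta/192$ we have $r(N)\le192\,r(\Delta)$. So, for $C_0$ large, Proposition 4 applies to every such $N$ at every level $\ell\le C\ell_*$.

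Choose the scale with $\Delta/24<h\le\Delta/12$. Then $N\ge\Delta/192$ and $\ell_h\le C\ell_*$. Each $\eta_k$ lies in the middle third of a tested interval $I_k^*$ at this scale, and $|I_k^*|\le\Delta/4$. On the event of Proposition 4 for this interval,

$$\mathbb E\Big[\frac1{2\psi(D_i)}\,\Big|\,g\Big]=\frac{1+\mathbb E[e^{-D_i}\mid g]}2\le1-\frac\gamma2.$$

Hence (6) fails with conditional probability at most $e^{\ell_h-N\gamma/2}\le e^{-\ell_h}$. Since $K\le T/h$, all the $I_k^*$ are flagged except with probability $8Ke^{-\ell_h}\le\alpha/8$.

*Counting.* Suppose there is no false alarm and every $I_k^*$ is flagged. Each $I_k^*$ meets a kept interval that is no longer than itself. That interval contains a change point within $\Delta/2$ of $\eta_k$, which must be $\eta_k$. Kept intervals are disjoint and each contains a change point. Therefore $\hat K=K$, $\eta_k\in I_k$ and $|I_k|\le\Delta/4$. Each gap lies in one stationary segment and has length at least $\Delta/2$.

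*Refinement.* Condition on the odd times. Step 3 uses $N\ge\Delta/192$ and $\ell'\le C\ell_*$. So $g_k$ satisfies (12) with $\gamma\ge c/r(\Delta)$, except with probability $7e^{-\ell'}$. It is independent of the even observations in $I_k$.

Let $S_i$ be the sum of $g_k(O_t)$ over the first $i$ even times $t\ge\eta_k$ in $I_k$. Then $e^{-S_i}(1-\gamma)^{-i}$ is a nonnegative supermartingale. If $\hat\eta_k\ge\eta_k+2j$, then $S_i\le0$ for some $i\ge j$. By the maximal inequality this has probability at most $e^{-\gamma j}$. The same argument applies to the left of $\eta_k$.

Take $j=\lceil\ell'/\gamma\rceil\le Cr(\Delta)\log(K/\alpha)$. The refinement fails for some $k$ with probability at most $9Ke^{-\ell'}=9\alpha/20$. The three failure probabilities sum to less than $\alpha$. ∎

**Proof of Theorem 2.** Call a *bump* an interval on which the scores are $\theta+\delta$, against a background $\theta$, with $(\theta,\delta)$ from Lemma 6. Put $L=\log(T/\Delta)$.

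*Case 1.* Either $\Delta\le2c_1L\Lambda/\kappa^2$ or $\Delta^2\le2c_1LF^2/\kappa^4$. Use the first or the second choice in Lemma 6 accordingly. Since $\kappa^2\Lambda\le F$, in both cases the law with one bump of length $\Delta$ has divergence at most $C\sqrt{c_1}L$ from $P_\theta^{\otimes T}$.

Place the bump on $(j\Delta,(j+1)\Delta]$, with $j$ uniform in $[J]$ and $J=\lfloor T/\Delta\rfloor-2\ge8$. An estimate with $\mathrm{err}<\Delta/2$ identifies $j$. By Fano's inequality this has probability at most $(C\sqrt{c_1}L+\log2)/\log J$, which is at most $1/2$ for small $c_1$.

*Case 2.* Now $\Delta\ge c_1\Lambda$. Put $k=\lfloor c_2r(\Delta)\log K\rfloor$, so that $2k\le\Delta$ for $c_2\le c_1/2$. We may assume $k\ge1$.

Take $J=\lfloor K/2\rfloor\ge K/3$ consecutive cells of length $3\Delta$. In each cell, start a bump after $\Delta$ observations, and let a fair bit decide whether its length is $\Delta$ or $\Delta+2k$. Use independent bits and independent copies of $\delta$ in different cells. With the better choice in Lemma 6, the divergence between the two laws of a cell is at most $Ck/r(\Delta)$. This is at most $\log K$ for small $c_2$.

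By the Bretagnolle–Huber inequality, each bit has Bayes error at least $1/(4K)$. An estimate with $\mathrm{err}<k$ recovers all the bits. The cells are independent, so this has probability at most $(1-1/(4K))^J\le e^{-1/12}<12/13$. ∎

### A.2 Main propositions

**Proposition 3 (Pilot).** *Let the observations be i.i.d. from $P_\theta$, $\theta\in\Theta_B$, and suppose that*

$$N\ge C\Lambda(\ell+\log n)\log^2n.\tag{10}$$

*With probability at least $1-2e^{-\ell}$, Algorithm 1 satisfies, for all $e\in E$,*

$$|\tilde a_e-x_e^\top\theta|\le\frac1{200}\Big(\frac{x_e^\top H_\theta^+x_e}{\Lambda}\Big)^{1/2}\le0.01.\tag{11}$$

*Proof.* Condition on a value of $\hat\theta$ for which the conclusion of Lemma 1 holds. By (10), $m\ge C'\Lambda\log n$, with $C'$ as large as we wish. In the notation of Lemma 2, the error of one run on $e=(i,j)$ is $\log(\bar V_i/\bar V_j)$.

The total rating is conserved, so $\bar V_i-1=\sum_k(\pi_k/n)(\bar V_i-\bar V_k)$. Lemma 2 therefore gives $\mathbb E(\bar V_i-1)^2\le320\Lambda/m$. By this bound, Lemma 2 and Markov's inequality, with probability at least $3/4$,

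$$\min\{\bar V_i,\bar V_j\}\ge\tfrac12,\qquad|\bar V_i-\bar V_j|\le\tfrac1{400}(x_e^\top H_\theta^+x_e/\Lambda)^{1/2}.$$

The run then satisfies (11) on $e$. By Hoeffding's inequality, the median fails with probability at most $e^{-J/8}\le e^{-\ell}/n^2$. Sum over the edges. ∎

**Proposition 4 (Contrast).** *Let the left and right samples come from $P_\theta$ and $P_{\theta'}$, where $\theta,\theta'\in\Theta_B$ and $\|\theta'-\theta\|\ge\kappa$. Assume $N\ge C\ell\,r(N)$. Unless the plain version is used, assume also $\kappa\le1$ and (10). With probability at least $1-7e^{-\ell}$, the output of Algorithm 2 satisfies*

$$\mathbb E_\theta e^{g}\le1-\gamma,\qquad\mathbb E_{\theta'}e^{-g}\le1-\gamma,\qquad\gamma=c/r(N).\tag{12}$$

*Proof.* Put $\delta=\theta'-\theta$, $a_e=x_e^\top\theta$, $a'_e=x_e^\top\theta'$ and $s_e=s(a_e,a'_e)$. Let $\mu=\mathbb E_{\theta'}Z-\mathbb E_\theta Z$. Its first $n$ coordinates are

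$$\frac12\tilde H^{+/2}\frac1{|E|}\sum_{e\in E_0}s_ex_ex_e^\top\delta.\tag{13}$$

We first show that, except with probability $5e^{-\ell}$,

$$\mathbb E ZZ^\top\preceq I\ \text{ under both laws},\qquad\|\Pi\mu\|^2\ge c/r(N).\tag{14}$$

The first bound implies $\operatorname{Cov}(U_j)\preceq(4M/N)I$, as Lemma 4 requires.

*Step 1: the plain version.* Here $\tilde s_e=1/4$ and $\mathbb EZZ^\top\preceq I/4$. Take the inner product of (13) with $\tilde H^{1/2}\delta$ and use $s_e\ge p_{lb}/2$. This gives $\|\mu\|\ge p_{lb}\|\tilde H^{1/2}\delta\|$, so $\|\mu\|^2\ge\kappa^2/(4\Lambda_0)$. Lemma 4 with $A=I_n$ yields (14).

*Step 2: second moments with pilots.* Condition on pilots that satisfy (11), and let $d_e=|\tilde a'_e-\tilde a_e|$. Write $\tilde p=\psi(\tilde a_e)$. Let $\tilde q$ be $\psi(\tilde a_e)$ under $P_\theta$ and $\psi(\tilde a'_e)$ under $P_{\theta'}$. By (4),

$$\mathbb E[(y-\tilde p)^2\mid e]\le e^{0.01}\{\tilde q(1-\tilde p)^2+(1-\tilde q)\tilde p^2\}\le e^{0.01}\{\psi'(\tilde a_e)+\tilde s_ed_e\}\le4\tilde s_e\max\{1,d_e\}.$$

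The matrix $\mathbb EZZ^\top$ is block diagonal, and this bounds each block by the identity.

*Step 3: the signal with pilots.* On $E_1$, the difference $a'_e-a_e$ has the sign of $\tilde a'_e-\tilde a_e$, and $s_e|a'_e-a_e|\ge\tilde s_ed_e/2$. So $\mu_{n+1}\ge\sqrt w/4$. If $w\ge1/(16\Lambda)$, then (14) follows because $\kappa\le1$.

Suppose $w<1/(16\Lambda)$. By (4), $\psi'(a_e)\le4\tilde s_ed_e$ on $E_1$. Thus $E_1$ contributes to $H_\theta$ a Laplacian of norm at most $8w\le1/(2\Lambda)$, which is therefore $\preceq H_\theta/2$. On $E_0$ we have $\tilde s_e/\psi'(a_e)\in[1/3,3]$. Hence

$$H_\theta/6\preceq\tilde H\preceq3H_\theta,$$

and the same holds for $\theta'$. In particular $\|\tilde H^+\|\le6\Lambda$ and $\|\tilde H^+\|_F\le6F$. Also $x_e^\top H_\theta^+x_e$ and $x_e^\top H_{\theta'}^+x_e$ are at most $3R_e$. By (11), the relative errors $\epsilon_e=s_e/\tilde s_e-1$ satisfy

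$$\epsilon_e^2\le\frac{4}{200^2}\cdot\frac{3R_e}\Lambda\le\frac{R_e}{12\|\tilde H^+\|}.$$

Lemma 3 and (13) give $\mu^\top A\mu\ge\kappa^2/16$, $\|A\|\le18\Lambda$ and $\|A\|_F\le18F$. Lemma 4 now yields (14).

*Step 4: exponential moments.* Condition on (14). Let $d=\|\Pi\mu\|\le2$ and $\hat d=\|\hat m'-\hat m\|$. The rank of $\Pi$ is at most $10\ell$. By Lemma 5, except with probability $2e^{-\ell}$, both means are estimated within $C\sqrt{\ell/N}\le d/40$. Then $0.95d\le\hat d\le2.1$ and

$$\mathbb E_{\theta'}g_0\in[0.4\hat d^2,\,0.6\hat d^2],\qquad\mathbb E_{\theta'}g_0^2\le\hat d^2+0.36\hat d^4\le3\hat d^2.$$

Clipping changes $g_0$ by at most $g_0^2/20$. Therefore $\mathbb E_{\theta'}g\ge\hat d^2/96$ and $\mathbb E_{\theta'}g^2\le\hat d^2/192$. Since $|g|\le1$, we have $e^{-g}\le1-g+g^2$, and so $\mathbb E_{\theta'}e^{-g}\le1-\hat d^2/192$. The bound under $P_\theta$ is symmetric. ∎

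**Proof of Proposition 1.** For $B\le2$ all edge weights are of order one and the claim is immediate, so let $B\ge2$. Let $0=\nu_1<\nu_2\le\dots\le\nu_n$ be the eigenvalues of $|E|H_\theta$. Its weights are at least $e^{-|\theta_i-\theta_j|}/4$, so $\nu_2\ge ne^{-2B}/4$.

*The third eigenvalue.* Because the scores are centered, at most $2n/3$ of them exceed $B/2$, and at most $2n/3$ are below $-B/2$. The complete bipartite graph between these two groups has second largest Laplacian eigenvalue at most $2n/3$. Every other pair has $|\theta_i-\theta_j|\le3B/2$. Hence $\nu_3\ge ne^{-3B/2}/12$.

*The remaining eigenvalues.* Cut $[-B,B]$ into $J=\lceil2B\rceil$ equal bins, and let $d(t)=\sum_je^{-|t-\theta_j|}$. The weights are constant up to a universal factor on each pair of bins. If $f$ sums to zero over the items in each bin, then $\sum(f_i-f_j)^2=\sum(f_i^2+f_j^2)$ over any pair of bins. For such $f$,

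$$|E|f^\top H_\theta f\ge c\sum_id(\theta_i)f_i^2.$$

On each bin, $d$ varies by a factor of at most $e$ and is at least $1/e$ times the number of items in the bin. By the Courant–Fischer theorem,

$$\sum_{j>J}\nu_j^{-2}\le C\sum_id(\theta_i)^{-2}\le C\int_{-B}^B\frac{dt}{d(t)}.$$

We claim that $n\int_{-B}^Bdt/d(t)\le Ce^B$. This quantity is convex in the empirical law of the scores, which is a mixture of centered laws with at most two atoms. So it suffices to treat a centered law on $\{-a,b\}$, where by symmetry $0\le a\le b\le B$.

The atom at $-a$ has mass at least $1/2$, so the range $t\le B-a+1$ contributes at most $4e^{B+1}$. The remaining range is empty unless $a>1$. In that case the atom at $b$ has mass at least $a/(2b)$, and the contribution is at most

$$\frac{2b}a\big(e^{B-b}+e^{a+b-B}\big)\le4e^B,$$

where we used $e^a/a\le e^b/b$. This proves the claim. Altogether,

$$\sum_{j\ge2}\nu_j^{-2}\le C\Big(\frac{e^{4B}+Be^{3B}}{n^2}+\frac{e^B}n\Big).$$

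Since $|E|\asymp n^2$ and $p_{lb}^{-1}\asymp e^{2B}$, the upper bounds follow.

*Lower bounds.* Placing half the items at $B$ and half at $-B$ gives the eigenvalue $n\psi'(2B)\le ne^{-2B}$. So $F\ge\Lambda\ge cne^{2B}$, which suffices if $n\le e^{3B}$. Otherwise place $k=\lceil ne^{-B}\rceil\le n/2$ items at $B$ and the rest at $-kB/(n-k)$. Centered vectors supported on the top group form a $(k-1)$-dimensional space of eigenvectors, with eigenvalue at most $k/4+ne^{-B}\le2k$. Thus $F^2\ge cn^4/k\ge c'n^3e^B$. ∎

**Proof of Proposition 2.** The construction exploits incidental parameters in the sense of Neyman and Scott. For even $M$, take two cliques of size $M^2$ and $M$ middle vertices. Join the $i$th middle vertex to the $i$th vertex of each clique.

Let $f$ have Laplacian energy $\mathcal E$ and clique means $\bar f,\bar f'$. The squared deviations of $f$ from its mean on either clique sum to at most $\mathcal E/M^2$. Its squared deviations on the middle vertices from either mean sum to at most $4\mathcal E$. Hence $M(\bar f-\bar f')^2\le16\mathcal E$, which gives $\lambda_2\ge c/M$. Restricting to $\bar f=\bar f'=0$ gives $\lambda_3\ge c$. So $F\le C|E|M$.

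Define $a\in(0,1)$ by $2\psi(a)=\psi(0)+\psi(2)$. The background scores are $a$ and $-a$ on the two cliques and $0$ in the middle. Under the alternative, on $(\Delta,2\Delta]$ the cliques have scores $1$ and $-1$. The middle vertices are paired, and each pair independently receives $(1,-1)$ or $(-1,1)$ with equal probability. The jump size is $\kappa\asymp M$.

Given the sampled edges, the outcomes have exactly the background law unless some pair is involved in two comparisons during $(\Delta,2\Delta]$. This has probability at most $4M\Delta^2/|E|^2$. For $\Delta=\lfloor|E|M^{-3/4}\rfloor$ it tends to zero, while $\Delta\kappa^2/F\ge cM^{1/4}$. ∎

### A.3 Technical lemmas

#### A.3.1 The pilot

In this subsection the observations are i.i.d. from $P_\theta$ with $\theta\in\Theta_B$, and $H=H_\theta$. Write $\operatorname{osc}(u)=\max_iu_i-\min_iu_i$.

**Lemma 1.** *Under (10), with probability at least $1-e^{-\ell}$, the maximum likelihood estimator from $N$ observations exists, is unique up to a shift, and satisfies $\operatorname{osc}(\hat\theta-\theta)\le\log2$.*

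*Proof.* Write the observations as $(x_t,y_t)$. Put $a_t=x_t^\top\theta$, $G=\sum_t(y_t-\psi(a_t))x_t$ and $L=\ell+\log(20n)$. Since $\psi'(a_t)x_t^\top H^+x_t\le\Lambda/2$, the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives

$$\sum_t\psi'(a_t)x_tx_t^\top\succeq NH/2,\tag{15}$$

except with probability $ne^{-N/(4\Lambda)}\le e^{-\ell}/2$.

On vectors supported in a given set of size $k$, consider the norm $\max\{(Nf^\top Hf/(kL))^{1/2},\|f\|_\infty\}$. Its unit ball has a $1/2$-net of size at most $5^k$. For each net point, Bernstein's inequality gives $G^\top f\le3kL$ except with probability $e^{-kL}$. A union bound over all $k$, supports and net points costs at most $\sum_{k\ge1}(5ne^{-L})^k\le e^{-\ell}/3$. So we may assume that, for every $k$ and every $f$ with $k$ nonzero entries,

$$G^\top f\le6\max\big\{\sqrt{kL\,Nf^\top Hf},\ kL\|f\|_\infty\big\}.\tag{16}$$

Let $u$ maximize the likelihood of $\theta+u$ over $\|u\|_\infty\le1$. Put $b=(\log2)/(2\lceil\log_2n\rceil)$. For $z$ at least a median of $u$, let $k(z)=\#\{i:u_i>z\}\le n/2$ and $f_i=\min\{(u_i-z)_+,b\}$. The direction $-f$ is feasible, so

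$$\sum_t\{\psi(a_t+x_t^\top u)-\psi(a_t)\}\,x_t^\top f\le G^\top f.$$

Now $(x_t^\top f)(x_t^\top u)\ge0$ and $|x_t^\top f|\le\min\{1,|x_t^\top u|\}$. By (4) and (15), the left side is at least $Nf^\top Hf/4$. With (16) this gives $Nf^\top Hf\le576\,k(z)L$. Since $f$ vanishes on at least half the items,

$$b^2k(z+b)\le\|f\|^2\le2\Lambda f^\top Hf\le1152\,\Lambda L\,k(z)/N.$$

By (10), $k(z+b)\le k(z)/2$. After $\lceil\log_2n\rceil$ steps the level set is empty, so $u$ exceeds its median by at most $(\log2)/2$. The same argument applies below the median, giving $\operatorname{osc}(u)\le\log2$.

A shift of $u$ is therefore an interior maximizer, hence a global one by concavity. By (15) the observed graph is connected, which gives uniqueness up to a shift. ∎

**Lemma 2.** *Fix $\hat\theta$ with $\operatorname{osc}(\hat\theta-\theta)\le\log2$. Let $\pi_i\propto e^{\theta_i-\hat\theta_i}$ with $\sum_i\pi_i=n$. For one run of Algorithm 1, put $\bar V_i=\bar W_i/\pi_i$. If $m\ge128\Lambda\log(2n^2)$, then*

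$$\mathbb E(x^\top\bar V)^2\le160\,x^\top H^+x/m\qquad\text{for all }x\perp\mathbf 1.$$

*Proof.* Note that $\pi_i\in[1/2,2]$. Put $P_{ij}=\psi(\theta_i-\theta_j)$ and $\hat P_{ij}=\psi(\hat\theta_i-\hat\theta_j)$. For $e=(i,j)$,

$$c_e:=P_{ij}\hat P_{ji}\pi_j=P_{ji}\hat P_{ij}\pi_i\ge\psi'(x_e^\top\theta)/4.$$

Thus $\Gamma=|E|^{-1}\sum_ec_ex_ex_e^\top\succeq H/4$. Let $D=\operatorname{diag}(\pi)$, $S=D^{-1/2}\Gamma D^{-1/2}$ and $\beta=1/16$. We have $\operatorname{tr}S\le1$ and $\Gamma^{1/2}D^{-1}\Gamma^{1/2}\succeq H/8$. So the nonzero eigenvalues of $S$ lie in $[1/(8\Lambda),1]$. Put $\rho=1-1/(128\Lambda)$, so that $\rho^m\le1/(2n^2)$.

*The recursion.* Let $V_t=D^{-1}W_t$. A step on $e=(i,j)$ adds $\beta\zeta x_e$ to $W$, where $\zeta=y\hat P_{ji}W_j-(1-y)\hat P_{ij}W_i$. Given $e$ and the past, $\zeta$ has mean $-c_ex_e^\top V$ and second moment $c_e(\hat P_{ji}\pi_jV_j^2+\hat P_{ij}\pi_iV_i^2)$. Hence $Y_t=D^{-1/2}(W_t-\pi)$ satisfies

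$$Y_t=(I-\beta S)Y_{t-1}+\beta\xi_t,\qquad\mathbb E\,\xi_t\xi_t^\top\preceq2\max_i\mathbb EV_{t-1,i}^2\;S,$$

with martingale differences $\xi_t$. The ratings are positive and sum to $n$. So $Y_t\perp\ker S$, $\|Y_0\|^2\le n$ and $\|Y_t\|^2\le2n^2$.

*Second moments.* We show by induction that $\max_i\mathbb EV_{t,i}^2\le M_t:=4+8n\rho^t$. Since $V_{t,i}=1+\pi_i^{-1/2}Y_{t,i}$ and $\|\mathbb EY_t\|\le\sqrt n\rho^t$, we have $(\mathbb EV_{t,i})^2\le M_t/2$. Next, $M_{t-1-k}\le\rho^{-k-1}M_t$, and $1-\beta\lambda\le\rho$ for each nonzero eigenvalue $\lambda$ of $S$. Therefore

$$\operatorname{Cov}(Y_t)\preceq2\beta^2\sum_{k=0}^{t-1}M_{t-1-k}\,S(I-\beta S)^{2k}\preceq\frac{2\beta M_t}\rho I.$$

So $\operatorname{Var}(V_{t,i})\le4\beta M_t/\rho\le M_t/2$, which completes the induction. In particular $\mathbb E\,\xi_t\xi_t^\top\preceq12S$ for $t>m$.

*Averaging.* The average of $Y_{2m+1},\dots,Y_{3m}$ equals $\phi(S)Y_m+\sum_{t=m+1}^{3m}\phi_t(S)\xi_t$ for polynomials $\phi$ and $\phi_t$. At nonzero eigenvalues of $S$,

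$$0\le\phi_t(\lambda)\le\frac1{m\lambda},\qquad\lambda\phi(\lambda)^2\le\lambda(1-\beta\lambda)^{2m}\le\frac{\rho^m}{\beta m}.$$

The vector $v=D^{-1/2}x$ is orthogonal to $\ker S$, and $v^\top S^+v=x^\top\Gamma^+x\le4x^\top H^+x$. By orthogonality of martingale differences and the Cauchy–Schwarz inequality,

$$\mathbb E(x^\top\bar V)^2\le v^\top S^+v\Big(\frac{2n^2\rho^m}{\beta m}+\frac{24}m\Big)\le\frac{160\,x^\top H^+x}m.\qquad∎$$

#### A.3.2 Stable inversion and projection

**Lemma 3.** *In the notation of (5), suppose that $\tilde H$ has rank $n-1$. Then $\|A\|\le3\|\tilde H^+\|$ and $\|A\|_F\le3\|\tilde H^+\|_F$. Suppose also that $\epsilon_e^2\le R_e/(12\|\tilde H^+\|)$ on $E_0$ and that $\delta\perp\mathbf 1$. Then*

$$v=\tilde H^{+/2}\frac1{|E|}\sum_{e\in E_0}\tilde s_e(1+\epsilon_e)x_ex_e^\top\delta\qquad\text{satisfies}\qquad v^\top Av\ge\|\delta\|^2/4.$$

*Proof.* All sums are over $E_0$. We have $\sum_ez_ez_e^\top\preceq I$ and $R_e\le2\|\tilde H^+\|$, which gives the operator norm bound. Since $\|x_e\|^2=2$, Jensen's inequality gives $R_e^3\le4x_e^\top(\tilde H^+)^3x_e$. Using $2R_eR_f\le R_e^2+R_f^2$,

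$$\Big\|\sum_eR_ez_ez_e^\top\Big\|_F^2=\sum_{e,f}R_eR_f(z_e^\top z_f)^2\le\sum_eR_e^2\|z_e\|^2=\sum_e\frac{\tilde s_e}{|E|}R_e^3\le4\|\tilde H^+\|_F^2.$$

This gives the Frobenius norm bound.

Put $u=\tilde H^{1/2}\delta$. Then $v-u=\sum_e\epsilon_e(z_e^\top u)z_e$ and $u^\top Au=\|\delta\|^2+\sum_eR_e(z_e^\top u)^2$. Hence

$$(v-u)^\top A(v-u)\le3\|\tilde H^+\|\sum_e\epsilon_e^2(z_e^\top u)^2\le\tfrac14u^\top Au.$$

The triangle inequality for the seminorm defined by $A$ gives $v^\top Av\ge u^\top Au/4\ge\|\delta\|^2/4$. ∎

The next proof passes to a well-behaved subset of the sample, an idea familiar from robust estimation (Diakonikolas et al., 2020).

**Lemma 4.** *Let $U_1,\dots,U_M$ be independent with mean $\mu$ and covariance $\preceq\sigma^2I$, where $\sigma^2=4M/N$. Let $A\succeq0$ and $q=\mu^\top A\mu>0$, and suppose that $64\sigma^2\|A\|\le q$. With probability at least $1-e^{-M/8}$, the span of $AU_1,\dots,AU_M$ contains a unit vector $v$ with*

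$$v^\top\mu\ge\Big(8\sqrt{\|A\|/q}+\frac{32\|A\|_F}{q\sqrt N}\Big)^{-1}.$$

*Proof.* Write $\xi_j=U_j-\mu$, and go through the indices in order. Let $S_j$ be the sum of $A\xi_i$ over the accepted indices $i\le j$. Accept $j$ if

$$|\mu^\top A\xi_j|\le q/2,\qquad\|A\xi_j\|\le4\sigma\|A\|_F,\qquad|S_{j-1}^\top A\xi_j|\le4\sigma\|A\|\|S_{j-1}\|.$$

By Chebyshev's inequality, each requirement fails with conditional probability at most $1/16$. By the Azuma–Hoeffding inequality, at least $M/2$ indices are accepted, except with probability $e^{-M/8}$.

Expanding $\|S_j\|^2$ shows that $S_*=\max_j\|S_j\|$ satisfies $S_*^2\le8M\sigma\|A\|S_*+16M\sigma^2\|A\|_F^2$. Thus

$$S_*\le8M\sigma\|A\|+4\sqrt M\sigma\|A\|_F\le M\sqrt{\|A\|q}+8M\|A\|_F/\sqrt N.$$

Let $V$ be the sum of $AU_j$ over the accepted indices. Then $V^\top\mu\ge Mq/4$ and $\|V\|\le M\sqrt{\|A\|q}+S_*$. Take $v=V/\|V\|$. ∎

**Lemma 5** (Lugosi and Mendelson, 2019; in polynomial time, Hopkins, 2020). *Given $\ell\ge1$ and $N\ge C\ell$ i.i.d. random vectors with finite covariance $\Sigma$, there is a polynomial-time estimator of their mean whose Euclidean error is at most $C\sqrt{(\operatorname{tr}\Sigma+\ell\|\Sigma\|)/N}$ with probability at least $1-e^{-\ell}$.*

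#### A.3.3 An information bound

For a vector $\theta$ and a random vector $\delta$, let $\mathbb Q_m$ be the law of the following sequence of fixed length. Given $\delta$, its terms are independent. The first $m$ have law $P_{\theta+\delta}$ and the others have law $P_\theta$.

**Lemma 6.** *Let $\kappa\le\min\{1,B\}$. There are two choices of $(\theta,\delta)$, each with $\theta,\theta+\delta\in\Theta_B$ and $\|\delta\|=\kappa$, such that for all $m,k$ the divergence $\mathrm{KL}(\mathbb Q_{m+k}\,\|\,\mathbb Q_m)$ is at most*

$$Ck\kappa^2/\Lambda\qquad\text{and}\qquad Ck(m+k+\Lambda)\kappa^4/F^2,\qquad\text{respectively.}$$

*Proof.* Let $\theta^\circ$ attain $\Lambda$ for the first choice and $F$ for the second. Put $\theta=(1-\kappa/B)\theta^\circ$ and $H=H_\theta$. Then $\|\theta\|_\infty\le B-\kappa$, and $H$ is within a factor $e^2$ of $H_{\theta^\circ}$. With $a_e=x_e^\top\theta$, write

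$$f_e=\frac{\psi(a_e+x_e^\top\delta)-\psi(a_e)}{\psi'(a_e)}.$$

Since $|\psi''|\le\psi'$ and $|x_e^\top\delta|\le\sqrt2$, we have $|f_e-x_e^\top\delta|\le C(x_e^\top\delta)^2$.

Let $\mathcal F_t$ be generated by the first $t$ observations under $\mathbb Q_{m+k}$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\mathbb Q_{m+k}\,\|\,\mathbb Q_m)\le\sum_{t=m}^{m+k-1}\frac1{|E|}\sum_e\psi'(a_e)\,\mathbb E\big(\mathbb E[f_e\mid\mathcal F_t]\big)^2.\tag{17}$$

Let $\nu_j$ be the nonzero eigenvalues of $H$, with orthonormal eigenvectors $u_j$. For the first choice, let $\delta$ be $\kappa$ times the eigenvector with the smallest $\nu_j$. The term for each $t$ in (17) is at most $C\delta^\top H\delta\le C\kappa^2/\Lambda$.

For the second choice, let $\delta=\sum_j\sigma_jb_ju_j$, with independent fair signs $\sigma_j$ and $b_j=\kappa/(\nu_j\|H^+\|_F)$. Then $\|\delta\|=\kappa$ and

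$$\sum_j\nu_j^2b_j^4\le C\kappa^4/F^2,\qquad\sum_j\nu_jb_j^4\le C\Lambda\kappa^4/F^2.$$

We bound the contributions of $f_e-x_e^\top\delta$ and of $x_e^\top\delta$ to the term for $t$ separately.

With $\Sigma=\mathbb E\delta\delta^\top$, we have $\mathbb E(x_e^\top\delta)^4\le3(x_e^\top\Sigma x_e)^2\le6x_e^\top\Sigma^2x_e$. By Jensen's inequality, the first contribution is at most $C\operatorname{tr}(H\Sigma^2)=C\sum_j\nu_jb_j^4$.

The second contribution is $\sum_j\nu_jb_j^2\,\mathbb E(\mathbb E[\sigma_j\mid\mathcal F_t])^2$. By Pinsker's inequality and independence of the signs,

$$\mathbb E(\mathbb E[\sigma_j\mid\mathcal F_t])^2\le2I(\sigma_j;\mathcal F_t)\le2I(\sigma_j;\mathcal F_t\mid\sigma_{-j})\le Ct\nu_jb_j^2.$$

The last step holds because flipping $\sigma_j$ changes the law of one observation by a divergence of at most $C\nu_jb_j^2$.

The term for $t$ in (17) is therefore at most $C(t+\Lambda)\kappa^4/F^2$. Summing over $t$ completes the proof. ∎
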